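# A Census Approach to First-Order Optimal Parallel Sequential Change Detection under Stringent Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—The detection of separate change points in $K$ independent data streams is considered, for a common pair of pre- and post-change densities with Kullback-Leibler divergence $I$. For i.i.d. change points whose prior has a tail exponent $\rho$ and a finite logarithmic moment, the smallest average decision delay (ADD) is determined to first order as $K\to\infty$. The constraint is either a fixed familywise error rate (FWER) $\alpha$ or a false discovery rate (FDR) $K^{-\sigma}$ with $0<\sigma\le1$. If all streams eventually change and the FWER must be controlled for every configuration of change points, the optimum is $(1-\alpha)\log K/(I+\min\{\rho,\rho_1\})$, where $\rho_1$ is determined by Rényi divergences and equals $3I$ for a Gaussian mean shift. The Bonferroni and Hochberg procedures need at least $(\log K)/I$. The optimum is approached by a procedure that does not know the prior and uses a confidence bound on the number of unchanged streams. The optimum is also found when errors must be controlled under arbitrary post-change behavior.

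**Index Terms**—average decision delay, false discovery rate, familywise error rate, multiple change detection, sparse mixtures

## I. INTRODUCTION

In sequential change detection, a decision maker tries to react quickly to a change of distribution while keeping false alarms rare. For one data stream, the delay depends on how false alarms are measured. Suppose that their probability is at most $\alpha$ on average over a prior with tail exponent $\rho$. Then the best delay is about $|\log\alpha|/(I+\rho)$, where $I$ is the Kullback-Leibler (KL) divergence [1]. If the bound must hold for every change point, the prior no longer helps and the best delay is about $|\log\alpha|/I$ [2].

Chen, Zhang and Poor [3] studied $K$ parallel streams, each with its own change point, using the statistic of [2]. Their procedure MD-FDR controls the false discovery rate (FDR) with an average decision delay (ADD) that is bounded in $K$. Their procedures MD-Bonferroni and MD-Hochberg control the familywise error rate (FWER), and both have ADD $\sim(\log K)/I$. This comparison assumes that a stream has a fixed positive probability of never changing, and it concerns these particular procedures.

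Later work gave posterior-based procedures with guarantees under the prior [4], and optimal rules for Bayesian compound risks [5], [6]. Guarantees for every configuration of change points are given in [7], with first-order optimality for a fixed number of streams under a different error criterion. We know of no determination of the best coefficient of $\log K$ under such guarantees.

We ask whether $(\log K)/I$ is really the price of controlling the FWER for every configuration. The answer is interesting in the case left out of [3], where all or almost all streams eventually change. This includes the usual geometric prior, used for example in [4].

Hochberg's thresholds depend on the number of streams not yet *declared*, and this number falls too late to help. False alarms, however, come only from streams not yet *changed*. The data can certify that these are few before the bulk of the streams is declared. How few can be certified is a sparse mixture detection problem, and its solution fixes the optimal delay.

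The main contributions are as follows. The streams are independent and share their pre- and post-change densities, and the delay results are first-order results as $K\to\infty$ for the priors of Section II.

1. We construct a procedure, MD-Census, that controls the FWER or the FDR for every $K$ and every configuration, without knowing the prior.
2. We determine the optimal ADD under a fixed FWER level and under an FDR level $K^{-\sigma}$, $0<\sigma\le1$. Control for every configuration is as cheap as Bayesian control up to an explicit critical value of $\rho$, and for all $\rho$ if $\sigma\le1/2$.
3. We show that the procedures of [3] miss the optimum whenever $\rho>0$ and never-changing streams are polynomially rare. For a Gaussian mean shift with $\rho\ge3I$ in which all streams change, MD-Census is faster than MD-Bonferroni and MD-Hochberg by a factor of at least four.
4. We determine the optimal ADD when errors must also be controlled under arbitrary post-change behavior.

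Several ingredients are borrowed. Estimating the number of true nulls from the most null-looking data goes back to [8], [9], and plug-in Bonferroni tests are studied in [10]. The use of likelihood ratios in step-up rules follows [11]. Our lower bounds use the sparse mixtures of [12], [13], the Hellinger method of [14], and a decomposition familiar from the identifiability of null proportions [15]. The Bayesian case of our result is essentially the single-stream theory of [1] and serves as a benchmark.

Section II formulates the problem, Section III presents the procedures, and Section IV analyzes them. Section V treats unknown post-change behavior, Section VI gives examples, and Section VII concludes.

## II. PROBLEM SETUP

There are $K$ independent streams. Stream $k$ has a change point $t^{(k)}\in\{1,2,\ldots\}\cup\{\infty\}$. Its observations $X^{(k)}_n$ are independent, with density $h_0$ for $n<t^{(k)}$ and $h_1$ for $n\ge t^{(k)}$. The two densities are mutually absolutely continuous. Put $L=h_1/h_0$, $L^{(k)}_n=L(X^{(k)}_n)$ and $Z^{(k)}_n=\log L^{(k)}_n$. We drop the superscript when discussing a single stream. Define

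$$I=\int h_1\log L,\qquad \psi(\gamma)=\log\int h_0L^{-\gamma},\quad\gamma\ge0, \tag{1}$$

and assume $0<I<\infty$. Here $\psi(\gamma)/\gamma$ is the Rényi divergence of order $1+\gamma$ of $h_0$ from $h_1$, and it may be infinite. By Jensen's inequality, $\psi(\gamma)\ge\gamma I_0\ge0$, where $I_0=-\int h_0\log L>0$.

Delay is evaluated with i.i.d. change points drawn from a prior $\pi$. It puts mass $\pi_\infty$ at infinity and mass $\pi_m=(1-\pi_\infty)\nu_m$ at each finite $m$. The distribution $\nu$ is fixed and satisfies $\sum_m\nu_m\log m<\infty$. The mass $\pi_\infty$ may depend on $K$, with $1-\pi_\infty\ge2\delta$ for a fixed $\delta>0$. We assume that the limits

$$\rho=\lim_{n\to\infty}\frac{-\log\sum_{m>n}\nu_m}{n},\qquad \beta=\lim_{K\to\infty}\frac{-\log\pi_\infty}{\log K} \tag{2}$$

exist in $[0,\infty]$. A fixed $\pi_\infty>0$ gives $\beta=0$, and $\pi_\infty=0$ gives $\beta=\infty$. A geometric $\nu$ with parameter $p$ gives $\rho=|\log(1-p)|$.

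Write $\bar\pi_n=\pi(t>n)$. The laws of one stream are denoted by $P_m$ (change point $m$) and $P_\pi$. The laws of all streams are denoted by $\mathbb P_{\mathbf t}$ (configuration $\mathbf t$) and $\mathbb P_\pi$. The number of unchanged streams at time $n$ is

$$N_n=\#\{k:t^{(k)}>n\}.$$

**Definition** A decision procedure declares stream $k$ at a stopping time $T^{(k)}\in\{1,2,\ldots\}\cup\{\infty\}$ and then ceases to observe it. It may use all data observed so far and may be randomized. There is no deadline.

In the analysis, declared streams continue unobserved. The $\sigma$-field $\mathcal F_n$ is generated by the randomization and the first $n$ observations of all streams.

**Definition** Let $R=\#\{k:T^{(k)}<\infty\}$ and $V=\#\{k:T^{(k)}<t^{(k)}\}$. The FWER is the probability of $\{V\ge1\}$, and the FDR is the expectation of $V/(R\vee1)$. The ADD is

$$\mathrm{ADD}=\frac1K\sum_{k=1}^K\mathbb E_\pi\big[(T^{(k)}-t^{(k)})^+\,\big|\,t^{(k)}<\infty\big]. \tag{3}$$

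We use the positive part, as in [4], rather than conditioning on the absence of a false alarm, as in [3].

**Definition** The class $\mathcal C_0$ consists of the procedures whose error metric is at most $\alpha$ under $\mathbb P_\pi$. The class $\mathcal C_1$ consists of those for which it is at most $\alpha$ under every $\mathbb P_{\mathbf t}$.

A smaller class $\mathcal C_\infty$ is defined in Section V. We treat two regimes together:

- In the *FWER regime*, $\alpha\in(0,1)$ is fixed. We set $\sigma=1$, $\alpha_*=\alpha$ and $\ell_r=1$.
- In the *FDR regime*, $\alpha=K^{-\sigma}$ for a fixed $\sigma\in(0,1]$. We set $\alpha_*=0$ and $\ell_r=r$.

In both, the error metric is the expectation of $\min\{1,V/\ell_{R\vee1}\}$.

## III. DECISION PROCEDURES

We use the average likelihood ratio of [2], [3], with fixed weights in place of the prior:

$$G^{(k)}_n=\sum_{m\ge1}w_m\prod_{i=m}^nL^{(k)}_i,\qquad w_m=\frac1{m(m+1)}. \tag{4}$$

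Empty products equal one. Before the change, $G^{(k)}_n$ is a nonnegative $\mathcal F_n$-martingale with mean one.

**Algorithm 1** (step-up rule with thresholds $Q_{n,1}\ge\cdots\ge Q_{n,K}$)

1) Start with all streams active, $r_0=0$ and $n=1$.

2) Sample the active streams and update their statistics.

3) Find the largest $r\in(r_{n-1},K]$ such that at least $r-r_{n-1}$ active streams have $G^{(k)}_n\ge Q_{n,r}$.

 a) If it exists, set $r_n=r$, and declare and deactivate all active streams with $G^{(k)}_n\ge Q_{n,r}$.

 b) Otherwise, set $r_n=r_{n-1}$.

4) Increase $n$ by one and go to 2).

By maximality, $r_n$ is the number of streams declared by time $n$. We also have the following property:

$$\text{if at least } r \text{ streams have } G^{(k)}_n\ge Q_{n,r},\text{ then all such streams are declared by time } n. \tag{5}$$

Indeed, if one of them is still active, then $r\vee(r_{n-1}+1)$ is feasible in step 3).

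The procedures MD-Bonferroni, MD-Hochberg and MD-FDR of [3] are Algorithm 1 with weights $\pi$ and with thresholds $K/\alpha$, $(K-r+1)/\alpha$ and $K/(\alpha r)$, respectively. MD-Census uses

$$Q_{n,r}=\max\Big\{2,\ \frac{2U_n}{\alpha\ell_r}\Big\}, \tag{6}$$

where $U_n\in[0,K]$ stands in for $N_n$. The Bayesian version, MD-Census(0), takes $U_n=K\bar\pi_n$.

The version MD-Census(1) obtains $U_n$ from the data. For $n\ge2$ and $a\ge0$, call a stream *$(n,a)$-quiet* if

$$\max_{i<n}G_i<2\qquad\text{and}\qquad\sum_{i=m}^{n-1}Z_i\le-a(n-m)\quad\text{for all }1\le m<n. \tag{7}$$

Let $q_{n,a}$ be the $P_\infty$-probability of (7), and let $C_{n,a}$ be the number of quiet streams. All thresholds are at least 2, so a quiet stream is still active at time $n$. Hence $C_{n,a}$ is observable, and each quiet stream supplies a fresh observation $X_n$.

Let $p_j$ be the probability of $\{L\le1\}$ under $h_j$, and let $\Delta=p_0-p_1>0$. The variable $(\mathbf 1\{L\le1\}-p_1)/\Delta$ has mean one under $h_0$ and mean zero under $h_1$. Thus

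$$\widehat C_{n,a}=\sum_{k\ \text{quiet}}\frac{\mathbf 1\{L^{(k)}_n\le1\}-p_1}{\Delta}$$

estimates the number of quiet streams that are unchanged, without bias and whatever the change points. With $\lambda_n=\log(4n^4/\alpha)$, put

$$U_{n,a}=\frac2{q_{n,a}}\Big(\widehat C_{n,a}+\frac1\Delta\sqrt{\lambda_nC_{n,a}/2}+\lambda_n\Big)^+. \tag{8}$$

Set $U_1=K$. For $n\ge2$, let $U_n$ be the minimum of $K$ and of the $U_{n,a}$ over those $a\in\{j/n:0\le j<n^2\}$ with $q_{n,a}>0$. This procedure does not use $\pi$.

## IV. ANALYSIS OF DECISION PROCEDURES

### A. Error Rates

**Theorem 1.** *For every $K$, every $\alpha\in(0,1)$ and either error metric, MD-Census($\Gamma$) belongs to $\mathcal C_\Gamma$ for $\Gamma=0,1$.*

The set of true nulls shrinks over time, so it is not obvious that the current count $N_n$ may replace $K$. The next lemma justifies this.

**Lemma 2.** *Suppose that a procedure treats the streams symmetrically. For every $\mathbf t$, the variable*

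$$S=\sum_{k:\,T^{(k)}<t^{(k)}}\frac{G^{(k)}_{T^{(k)}}}{N_{T^{(k)}}}$$

*satisfies $\mathbb E_{\mathbf t}S\le1$. This holds for any probability weights in (4).*

*Proof.* Let $j$ be a stream with the largest change point. If $t^{(k)}>n$, then exchanging streams $j$ and $k$ preserves the law of the data up to time $n$. Hence $\mathbb E_{\mathbf t}[G^{(k)}_n;T^{(k)}=n]=\mathbb E_{\mathbf t}[G^{(j)}_n;T^{(j)}=n]$. There are $N_n$ such indices $k$, so

$$\mathbb E_{\mathbf t}S=\sum_{n<t^{(j)}}\mathbb E_{\mathbf t}[G^{(j)}_n;T^{(j)}=n]\le1$$

by optional stopping. □

*Proof of Theorem 1.* A stream declared at time $n$ has $G_n\ge2U_n/(\alpha\ell_R)$. Therefore, provided the denominators are positive,

$$\frac V{\ell_{R\vee1}}\le\frac\alpha2\sum_{k:\,T^{(k)}<t^{(k)}}\frac{G^{(k)}_{T^{(k)}}}{U_{T^{(k)}}}. \tag{9}$$

**Part 1** ($\Gamma=0$). Let $\mathbb E'$ be expectation when stream $k$ never changes and the others follow the prior. Then

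$$\mathbb E_\pi[G^{(k)}_n;T^{(k)}=n<t^{(k)}]=\bar\pi_n\,\mathbb E'[G^{(k)}_n;T^{(k)}=n].$$

In particular, false declarations at times with $\bar\pi_n=0$ have probability zero. By optional stopping, each stream contributes at most $1/K$ to the expectation of the sum in (9).

**Part 2** ($\Gamma=1$). A binomial variable $B$ with mean $\mu$ satisfies $\mathbb Ee^{-B}\le e^{-\mu/2}$, so

$$\mathbb P(B\le x)\le e^{x-\mu/2}. \tag{10}$$

Fix $\mathbf t$, $n$ and $a$. The number $C^0_{n,a}$ of quiet streams with $t^{(k)}>n$ is $\mathrm{Bin}(N_n,q_{n,a})$. By (10), except with probability at most $e^{-\lambda_n}$,

$$N_n\le2(C^0_{n,a}+\lambda_n)/q_{n,a}. \tag{11}$$

Given $\mathcal F_{n-1}$, the difference $\widehat C_{n,a}-C^0_{n,a}$ is a sum of $C_{n,a}$ independent centered terms, each with range $1/\Delta$. By Hoeffding's inequality, it is at least $-\Delta^{-1}\sqrt{\lambda_nC_{n,a}/2}$, except with probability at most $e^{-\lambda_n}$.

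Since $\sum_{n\ge2}2n^2e^{-\lambda_n}\le\alpha/2$, we have $U_n\ge N_n$ for all $n$ with probability at least $1-\alpha/2$. On this event the right side of (9) is at most $\alpha S/2$. Lemma 2 now bounds the error metric by $\alpha/2+\alpha/2$. □

### B. Average Decision Delay

For $\Gamma\in\{0,1,\infty\}$, define

$$c_\Gamma=\max\left\{\frac{\sigma-\beta}{I},\ \ \frac{\sigma}{I+\rho},\ \ \sup_{0\le\gamma\le\Gamma}\frac{(1+\gamma)\sigma-1}{(1+\gamma)I+\psi(\gamma)}\right\}. \tag{12}$$

The supremum is over finite $\gamma$, and a quotient with infinite denominator is zero. The three terms account for streams that never change, streams that change late, and unchanged streams whose presence the data cannot rule out. The third term is at most $\sigma/(I+I_0)$. Hence $c_\Gamma\le\sigma/I$, with strict inequality exactly when $\beta>0$ and $\rho>0$.

**Theorem 3.** *Let $\Gamma\in\{0,1\}$. Under the assumptions of Section II, in either regime:*

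*(a) MD-Census($\Gamma$) satisfies $\limsup_{K\to\infty}\mathrm{ADD}/\log K\le c_\Gamma$.*

*(b) The optimal delay satisfies*

$$\lim_{K\to\infty}\ \inf_{\mathcal C_\Gamma}\frac{\mathrm{ADD}}{\log K}=(1-\alpha_*)\,c_\Gamma. \tag{13}$$

The factor $1-\alpha_*$ reflects only the option of spending a fixed error probability on a coin toss.

We use five standard facts. Let $W_i=\max_{1\le m\le i+1}\sum_{j=m}^iZ_j\ge0$, and note that every average likelihood ratio at time $i$ is at most $e^{W_i}$.

- **(F1)** $Z$ is stochastically larger under $h_1$ than under $h_0$. So an event that is decreasing in $(Z_i)$ is least likely under $P_1$. Under $P_1$, the strong law gives $n^{-1}\max_{i\le n}W_i\to I$. Hence $P_\pi(\max_{i\le n}W_i\le nI')\to1$ for every $I'>I$.
- **(F2)** Two events that are decreasing in the same independent real variables are nonnegatively correlated [16].
- **(F3)** For i.i.d. $Y_1,\ldots,Y_r$, the probability that all suffix sums are nonpositive is at least $r^{-1}P(\sum_iY_i\le0)$. Indeed, a sequence with nonpositive sum has a cyclic shift with this property.
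- **(F4)** For i.i.d. real $Y_i$ and any real $x$, we have $r^{-1}\log P(\sum_{i\le r}Y_i\ge rx)\to\inf_{\gamma\ge0}\{\log Ee^{\gamma Y_1}-\gamma x\}$. No moment condition is needed [17].
- **(F5)** For a random walk with mean increment $I\in(0,\infty)$, the first passage time over level $x$, divided by $x$, tends to $1/I$ in $L^1$ [18, Ch. 3].

*Proof of Theorem 3.*

**Part 1: proof of (a).** Fix $c>c'>c_\Gamma$, and put $n=\lceil c\log K\rceil$ and $s=1-\sigma+c'I$. Rearranging (12) gives

$$1-\beta\le s,\qquad1-c\rho\le s,\qquad\gamma(1-s)-c\psi(\gamma)\le s\quad(0\le\gamma\le\Gamma). \tag{14}$$

*Step 1.* We show that

$$\mathbb E_\pi U_n\le K^{s+o(1)}. \tag{15}$$

This is trivial if $s\ge1$, so assume that $b=(1-s)/c>0$. By (14), $\rho\ge b$ and $\pi_\infty\le e^{-nb+o(n)}$. Hence

$$K\bar\pi_n\le K\bar\pi_{n-1}\le K^{s+o(1)},$$

which settles $\Gamma=0$.

Let $\psi^*(a)=\sup_{\gamma\ge0}\{\gamma a-\psi(\gamma)\}$. Take $a\in[0,b]$ with $\psi^*(a)<\infty$. Let $a_n=\lfloor na\rfloor/n$, and abbreviate $q=q_{n,a_n}\ge q_{n,a}$ and $C=C_{n,a_n}$.

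Both conditions in (7) are decreasing in $(Z_i)$. The first has $P_\infty$-probability at least $1/2$, by the maximal inequality for nonnegative martingales. So (F2)–(F4) give

$$q\ge\frac1{2n}P_\infty\Big(\sum_{i<n}Z_i\le-a(n-1)\Big)=K^{-c\psi^*(a)+o(1)}. \tag{16}$$

For $m<n$, a change of measure and (7) give

$$P_m(\text{quiet})=E_\infty\Big[\prod_{i=m}^{n-1}L_i\,;\ \text{quiet}\Big]\le q\,e^{-a_n(n-m)}.$$

For $m\ge n$ the probability equals $q$. Since $a\le b\le\rho$, it follows that

$$\mathbb E_\pi C\le Kq\Big(\bar\pi_{n-1}+\sum_{m<n}\nu_me^{-a_n(n-m)}\Big)\le q\,K^{1-ca+o(1)}. \tag{17}$$

With the notation of Theorem 1, $\mathbb E_\pi C^0_{n,a_n}=Kq\bar\pi_n$. The conditional variance of $\widehat C_{n,a_n}-C^0_{n,a_n}$ is at most $C/\Delta^2$. Also $\lambda_n=K^{o(1)}$. Substituting (16) and (17) in (8) yields

$$\mathbb E_\pi U_n\le K^{o(1)}\Big(K^s+K^{c\psi^*(a)}+K^{(1-ca+c\psi^*(a))/2}\Big). \tag{18}$$

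It remains to choose $a$. Extend $\psi$ by $+\infty$ on the negative half-line, so that it is convex and lower semicontinuous with conjugate $\psi^*$. The function

$$f(x)=\inf_{a\in\mathbb R}\{\psi^*(a)+(x-a)^+\}$$

is finite and convex. The conjugate of an infimal convolution is the sum of the conjugates [19, Thm. 16.4]. So the conjugate of $f$ equals $\psi$ on $[0,1]$ and $+\infty$ elsewhere. By (14) with $\Gamma=1$,

$$f(b)=\sup_{0\le\gamma\le1}\{\gamma b-\psi(\gamma)\}\le s/c.$$

Since $\psi^*$ is nondecreasing and vanishes on $(-\infty,0]$, the infimum defining $f(b)$ may be restricted to $[0,b]$. Thus for each $\eta>0$ some $a\in[0,b]$ satisfies $c(\psi^*(a)+b-a)\le s+\eta$. For this $a$,

$$c\psi^*(a)\le s+\eta,\qquad1-ca+c\psi^*(a)\le1-cb+s+\eta=2s+\eta.$$

As $\eta$ is arbitrary, (18) proves (15).

*Step 2.* Fix $c''\in(c',c)$, and call a stream *strong* if $G_n\ge K^{c''I}$. Since $G_n\ge w_m\exp(\sum_{i=m}^nZ_i)$, we have $P_m(\text{strong})\to1$ for each finite $m$. Hence $P_\pi(\text{strong}\mid t<\infty)\to1$. With probability tending to one, at least $r=\lceil\delta K\rceil$ streams are strong.

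In both regimes, $\alpha\ell_r=K^{1-\sigma+o(1)}$ and $s-(1-\sigma)=c'I$. By (15) and Markov's inequality, $Q_{n,r}\le K^{c''I}$ with probability tending to one. Property (5) then gives

$$\mathbb P_\pi(T^{(k)}>n\mid t^{(k)}<\infty)\to0. \tag{19}$$

*Step 3.* All thresholds are at most $2K/\alpha$. So if $t^{(k)}=m$, the delay is at most the number of steps $\tau$ that the walk $Z_m+Z_{m+1}+\cdots$ needs to reach $\log(2K/(\alpha w_m))$.

By (F5), for each $m$ the ratio $\tau/\log K$ converges in $L^1$ to a constant that does not depend on $m$. Its mean is $O(1+\log m)$ uniformly in $K\ge2$. Since $\sum_m\nu_m\log m<\infty$, the convergence also holds in $L^1$ conditionally on $t^{(k)}<\infty$. By (19),

$$\mathrm{ADD}\le n+\mathbb E_\pi[\tau\,;\,T^{(k)}>n\mid t^{(k)}<\infty]=c\log K+o(\log K).$$

Letting $c\downarrow c_\Gamma$ proves (a).

**Part 2: the lower bound in (b).** Assume $c_\Gamma>0$, and take any sequence of procedures in $\mathcal C_\Gamma$. Fix $0<c<c'<c_\Gamma$, and put

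$$n=\lfloor c\log K\rfloor,\qquad s=1-\sigma+c'I<1,\qquad\epsilon=K^{s-1}.$$

Let $g_n=\bar\pi_n+\sum_{m\le n}\pi_m\prod_{i=m}^nL_i$. This is the density of $P_\pi$ with respect to $P_\infty$ on the first $n$ observations.

*Step 1.* We construct a model $\widetilde{\mathbb P}$, in which the pairs (stream, change point) are i.i.d., with three properties:

(i) The error constraint holds under $\widetilde{\mathbb P}$.

(ii) The total variation distance between $\widetilde{\mathbb P}$ and $\mathbb P_\pi$ on $\mathcal F_n$ tends to zero.

(iii) For large $K$, $\widetilde{\mathbb P}(t^{(k)}>n\mid\mathcal F_n)\ge\epsilon/\max\{1,g^{(k)}_n\}$.

Suppose first that $c'$ is less than one of the first two terms in (12). Then $1-\beta>s$ or $1-c\rho>s$, so $\bar\pi_n\ge\epsilon$ for large $K$. The posterior probability of $\{t>n\}$ is $\bar\pi_n/g_n$, and we may take $\widetilde{\mathbb P}=\mathbb P_\pi$. This case always applies when $\Gamma=0$.

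Otherwise, some $\gamma\in(0,\Gamma]$ satisfies $(1+\gamma)(1-s)-1>c\psi(\gamma)$. Fix $m_0$ with $\nu_{m_0}>0$. Since $g_n\ge2\delta\nu_{m_0}\prod_{i=m_0}^nL_i$, we have $E_\infty g_n^{-\gamma}=O(e^{n\psi(\gamma)})$. Hence

$$\epsilon^{1+\gamma}\big(1+E_\infty g_n^{-\gamma}\big)=o(1/K). \tag{20}$$

For $\Gamma=1$, let each stream never change with probability $\epsilon$, and otherwise draw its change point from $\pi$. This is a mixture of configurations, so (i) holds. The posterior probability of $\{t>n\}$ is at least $\epsilon/(\epsilon+(1-\epsilon)g_n)$, which gives (iii).

For (ii), note that the new law of one stream has density $1+\epsilon(1/g_n-1)$ with respect to $P_\pi$. For $x\ge-1$ and $\gamma\le1$,

$$(\sqrt{1+x}-1)^2\le\min\{|x|,x^2\}\le|x|^{1+\gamma}.$$

So the squared Hellinger distance for one stream is at most

$$\epsilon^{1+\gamma}E_\pi|1/g_n-1|^{1+\gamma}\le\epsilon^{1+\gamma}\big(1+E_\infty g_n^{-\gamma}\big).$$

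Squared Hellinger distance is subadditive over independent streams, so (20) gives (ii).

*Step 2.* Choose $I'>I$ with $cI'<c'I$. Call a stream *ordinary* if $\max_{i\le n}W_i\le nI'$. Such a stream has $\max\{1,g_n\}\le K^{cI'}$. Fix $\eta\in(0,\delta)$, and let $\mathcal E\in\mathcal F_n$ be the event that at least $\eta K$ ordinary streams are declared by time $n$.

Under $\widetilde{\mathbb P}$ and given $\mathcal F_n$, the number of streams with $T^{(k)}\le n<t^{(k)}$ is a sum of independent indicators. It is at most $V$. By (iii), its conditional mean on $\mathcal E$ is at least

$$\mu=\eta K\epsilon K^{-cI'}=\eta K^{1-\sigma+(c'I-cI')}.$$

In the FWER regime, (i) gives $\alpha\ge(1-e^{-\mu})\widetilde{\mathbb P}(\mathcal E)$, and $\mu\to\infty$. In the FDR regime, (i) gives $K^{-\sigma}\ge\widetilde{\mathbb E}V/K\ge\mu\widetilde{\mathbb P}(\mathcal E)/K$, so $\widetilde{\mathbb P}(\mathcal E)\to0$. In both cases, (ii) yields

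$$\mathbb P_\pi(\mathcal E)\le\alpha_*+o(1).$$

*Step 3.* By (F1) and the law of large numbers, with $\mathbb P_\pi$-probability tending to one, at least $(1-\pi_\infty-\eta)K$ streams are ordinary and have $t^{(k)}\le\sqrt n$. Outside $\mathcal E$, all but $\eta K$ of these have delay at least $n-\sqrt n$. Therefore

$$\mathrm{ADD}\ge\big(1-\mathbb P_\pi(\mathcal E)-o(1)\big)(1-\eta/\delta)(n-\sqrt n). \tag{21}$$

Letting $\eta\downarrow0$ and $c\uparrow c_\Gamma$ proves the lower bound.

**Part 3: the upper bound in (b).** In the FDR regime it follows from (a) and Theorem 1. In the FWER regime, fix $\alpha'<\alpha$. With probability $\alpha'$, declare all streams at time 1. Otherwise, run MD-Census at level $\alpha-\alpha'$. This procedure is in $\mathcal C_\Gamma$, and $\limsup\mathrm{ADD}/\log K\le(1-\alpha')c_\Gamma$. Let $\alpha'\uparrow\alpha$. □

We next show that the procedures of [3] gain nothing from a large $\beta$ or $\rho$.

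**Theorem 4.** *Under the assumptions of Section II, and with any probability weights in (4), MD-Bonferroni and MD-Hochberg in the FWER regime and MD-FDR in the FDR regime satisfy*

$$\liminf_{K\to\infty}\mathrm{ADD}/\log K\ge\sigma/I.$$

*Proof.* Fix $0<c<\sigma/I$ and $I'>I$ with $s=cI'<\sigma$. Let $n=\lfloor c\log K\rfloor$, and define ordinary streams as above. An ordinary stream has $G_i\le K^s$ for all $i\le n$.

By (21), it suffices to show that, with probability tending to one, no ordinary stream is declared by time $n$. For MD-Bonferroni and MD-FDR this is immediate, since all thresholds are at least $K^\sigma$.

For MD-Hochberg, suppose that $i\le n$ is the first time an ordinary stream is declared. Let $j=K-r_i+1$. The threshold used is $j/\alpha$, so $j\le K^s$. Only $j-1$ streams remain active, and they include every ordinary stream with $W_i\le\log j$. Thus $B_{i,j}<j$, where $B_{i,j}$ counts the ordinary streams with $W_i\le\log j$.

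To bound the mean of $B_{i,j}$, note that $E_1e^{-\gamma Z}\ge e^{-I}$ for all $\gamma\ge0$. This follows from Jensen's inequality for $\gamma\le1$, and from $E_1e^{-\gamma Z}=e^{\psi(\gamma-1)}$ for $\gamma\ge1$. Also $P_1(Z\le0)>0$. By (F1), (F3) and (F4), there is $\theta>0$ such that, for all $r\ge0$,

$$P_1(W_r=0)\ge\theta e^{-rI'},\qquad P_1(W_r\le rI')\ge\theta.$$

Write $i=i_1+i_2$ with $i_2=\min\{i,\lfloor(\log j)/I'\rfloor\}$. Apply the first bound to the first $i_1$ observations and the second bound to the last $i_2$. For $j\le K^s$ this gives

$$P_1(W_i\le\log j)\ge\theta^2e^{-i_1I'}\ge\theta^2e^{-I'}jK^{-s}.$$

By (F1) and (F2), the binomial variable $B_{i,j}$ has mean at least $\theta'jK^{1-s}$ for large $K$, with $\theta'>0$ independent of $i$ and $j$. By (10), the probability that $B_{i,j}<j$ for some $i\le n$ and $j\le K^s$ is at most

$$n\sum_{j\ge1}\exp\{-j(\theta'K^{1-s}/2-1)\}\to0.\qquad\square$$

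## V. EXTENSION TO UNKNOWN POST-CHANGE DISTRIBUTIONS

The correction in (8) relies on $h_1$ being the true post-change density. We now remove this assumption from the error guarantee. The delay is still evaluated under $h_1$ and $\pi$.

**Definition** The class $\mathcal C_\infty$ consists of the procedures whose error metric is at most $\alpha$ for every $\mathbf t$, whenever the streams are independent and their pre-change observations are i.i.d. with density $h_0$. The post-change observations of each stream may have any conditional law on the common support of $h_0$ and $h_1$.

Lemma 2 does not use the post-change law, so it remains valid in this model. It shows that the three procedures of [3] belong to $\mathcal C_\infty$.

For MD-Bonferroni and MD-FDR, this holds because $V/\ell_{R\vee1}\le\alpha S$. For MD-Hochberg, consider the first time $n$ with false declarations, and suppose that there are $j$ of them. At least $N_n-j$ streams remain active, so the threshold used is at least $(N_n-j+1)/\alpha$. Hence

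$$S\ge\frac{j(N_n-j+1)}{\alpha N_n}\ge\frac1\alpha,$$

and Markov's inequality bounds the FWER by $\alpha$.

Define MD-Census($\infty$) by replacing (8) with

$$U_{n,a}=2(C_{n,a}+\lambda_n)/q_{n,a}. \tag{22}$$

**Theorem 5.** *For every $K$, every $\alpha\in(0,1)$ and either error metric, MD-Census($\infty$) belongs to $\mathcal C_\infty$. Under the assumptions of Section II, both parts of Theorem 3 hold with $\Gamma=\infty$.*

*Proof.* Since $C_{n,a}\ge C^0_{n,a}$, inequality (11) alone shows that $U_n\ge N_n$ for all $n$ with probability at least $1-\alpha/2$. The error bound follows from (9) and Lemma 2.

For the upper bound on the delay, only (15) needs a new proof. Now (14) holds for all $\gamma\ge0$, so $c\psi^*(b)\le s$. Taking $a=b$ in (16) and (17) gives

$$\mathbb E_\pi U_n\le K^{o(1)}\big(K^{1-cb}+K^{c\psi^*(b)}\big)\le K^{s+o(1)}.$$

For the lower bound, only the construction following (20) needs replacing, since $\gamma$ may exceed one. Put

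$$d=E_\infty(\epsilon-g_n)^+\le\epsilon^{1+\gamma}E_\infty g_n^{-\gamma}=o(1/K).$$

With probability $\epsilon$, let a stream never change. Otherwise, let it change at time 1, let its first $n$ observations have $P_\infty$-density $(g_n-\epsilon)^+/(1-\epsilon+d)$, and let its later observations be i.i.d. with density $h_1$.

This is a mixture of models allowed in the definition of $\mathcal C_\infty$, so (i) holds. The resulting density $\tilde g$ of the first $n$ observations satisfies

$$\tilde g\le\epsilon+(g_n-\epsilon)^+=\max\{g_n,\epsilon\}.$$

The total variation distance for one stream is therefore $E_\infty(\tilde g-g_n)^+\le d$, which gives (ii). The posterior probability of $\{t>n\}$ is $\epsilon/\tilde g$, which gives (iii). The rest of the proof of Theorem 3 applies unchanged. □

## VI. EXAMPLES

Throughout this section, $\pi_\infty=0$.

### A. Familywise Error Rate

For $\sigma=1$ and $\Gamma\in\{1,\infty\}$, formula (12) becomes

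$$c_\Gamma=\frac1{I+\min\{\rho,\rho_\Gamma\}},\qquad\rho_\Gamma=\inf_{0<\gamma\le\Gamma}\frac{I+\psi(\gamma)}\gamma\ \ge I_0. \tag{23}$$

The Bayesian coefficient is $c_0=1/(I+\rho)$. So control for every configuration has no first-order cost exactly when $\rho\le\rho_1$. This contrasts with a single stream, where such control forfeits the whole benefit of $\rho$ as $\alpha\to0$ [2].

For a Gaussian mean shift, $\psi(\gamma)=\gamma(1+\gamma)I$. The infimum in (23) is attained at $\gamma=1$, and $\rho_1=\rho_\infty=3I$. Ignorance of the post-change law is then free as well.

In general the two classes differ. For a change from Bernoulli(0.1) to Bernoulli(0.5), we have $I=\log(5/3)$ and

$$\frac{I+\psi(\gamma)}\gamma=\log\frac95+\frac1\gamma\log\Big(\frac32+\frac{9^{-\gamma}}6\Big),$$

which decreases in $\gamma$. Table I lists the coefficients for bounded change points.

**TABLE I.** Coefficient of $\log K$ under FWER control, for $\rho=\infty$ and $\pi_\infty=0$.

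| | Gaussian | Bernoulli |
|---|---|---|
| MD-Bonferroni, MD-Hochberg (lower bound) | $1/I$ | $1/\log(5/3)\approx1.96$ |
| $c_\infty$ | $1/(4I)$ | $1/\log3\approx0.91$ |
| $c_1$ | $1/(4I)$ | $1/\log(41/9)\approx0.66$ |
| $c_0$ | $0$ | $0$ |

### B. False Discovery Rate

If $\sigma\le1/2$, the third term in (12) is nonpositive for $\Gamma=1$. Hence $c_1=c_0$ for all densities and priors of Section II. If $\sigma>1/2$, $\psi(1)<\infty$ and the change points are bounded, then $c_1>c_0=0$. The level $K^{-1/2}$ is therefore a sharp boundary for when FDR control for every configuration is free to first order.

For a Gaussian mean shift,

$$c_0=\frac\sigma{I+\rho},\qquad c_1=\max\Big\{c_0,\frac{2\sigma-1}{4I}\Big\},\qquad c_\infty=\max\Big\{c_0,\frac{\sigma^2}{4I}\Big\},$$

whereas MD-FDR has a coefficient of at least $\sigma/I$.

## VII. CONCLUSION

We determined the first-order optimal ADD of parallel change detection under a fixed FWER level or a polynomially small FDR level, for three strengths of error guarantee. Apart from the factor gained by a coin toss, the coefficient $1/I$ found in [3] is optimal when a fixed fraction of the streams never changes. It can be improved exactly when such streams are polynomially rare and the finite change points have an exponential or lighter tail.

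The error guarantees hold for every $K$, but the delay results are asymptotic. We have not optimized the lower-order factors in MD-Census and make no claim about its advantage at moderate $K$. Dependent streams and streams with different densities are not covered.
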